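\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{mydef}{Definition}

\title{Sliding and jumping bubbles in spaces with density $r^p+a$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In $\mathbb{R}^d$, $d\ge2$, with density $r^p+a$, $p>1$, a ball centred on the origin is stable up to a critical mass. We ask whether the isoperimetric region slides continuously off centre at that mass, or jumps off centre before reaching it. For $1<p\le3$ it slides, in every dimension: the centred ball is isoperimetric exactly when it is stable. For $p$ above an explicit exponent $p_d$ it jumps, and there are strictly stable centred balls that are not isoperimetric. Here $p_2\approx9.66$, $p_3\approx7.71$ and $p_d\to3$ as $d\to\infty$, so $3$ is the best bound that holds in all dimensions. As $p\to\infty$, the ratio of the mass at the jump to the critical mass tends to $1/(d+1)$.
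\end{abstract}

\section{Introduction}

A bubble that resists every small deformation need not be the bubble of least area. When a quite different shape overtakes it, the minimiser changes abruptly, and the second variation gives no warning. We examine this possibility in Euclidean space with a radial density $\rho(r)$ that weights both perimeter and volume.

Two kinds of increasing density are well understood. If $\log\rho$ is smooth, even and convex, then centred balls are isoperimetric for every mass \citep{chambers}. Earlier results covered large masses \citep{kz} and small masses \citep{fm}, and for the density ${\rm e}^{r^2/4}$ with $d\ge3$ centred spheres are now known to be the only stable closed hypersurfaces \citep{bx}. If instead $\rho=r^p$, then the isoperimetric regions are balls whose boundary passes through the origin \citep{dahlberg,boyer}.

\citet{gc} introduced the density $\rho=r^p+a$ to connect these two situations. For $p>1$ it is log-convex inside a critical radius and log-concave outside. They calculate the offset $a_{crit}$ above which a centred ball of given mass fits inside this radius, and their Lemma~1 states that the ball is then isoperimetric. For $p=2$ they conjecture, with numerical support, that a round bubble moves continuously off centre as $a$ falls below $a_{crit}$.

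However, the log-convex density theorem assumes log-convexity everywhere, and a competitor is free to reach beyond the critical radius. The calculation of $a_{crit}$ therefore locates the loss of stability, but not necessarily the loss of minimality. Stability is known to be insufficient for some other weights, for which minimisers fail to exist \citep{bc}. Here minimisers always exist, so we can ask: \emph{does the isoperimetric bubble slide off centre when the centred ball becomes unstable, or does it jump off centre earlier?}

We show that both happen. The bubble slides if $1<p\le3$, so that the threshold of Gwynne and Cox is correct and sharp for these exponents. It jumps if $p$ exceeds an exponent $p_d$ that tends to $3$ in high dimensions, and their lemma then fails. For large $p$ the true critical offset is approximately $(d+1)a_{crit}$.

\section{When the centred ball is stable}
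\label{sec:stable}

Throughout, $d\ge2$, $p>1$ and $a>0$, and we write
\[
m=d-1,\qquad b=p-1,\qquad \rho=r^p+a,\qquad \psi=\log\rho .
\]
The ball of radius $R$ about the origin is $B_R$, the unweighted volume of $E$ is $|E|$, and $\omega_n$ is the volume of the unit ball of $\mathbb{R}^n$.

\begin{mydef}
The \emph{mass} and \emph{perimeter} of a set $E$ of locally finite perimeter are $M(E)=\int_E\rho$ and $P(E)=\int_{\partial^*E}\rho$. The set is \emph{isoperimetric} if no set of the same mass has smaller perimeter. It is \emph{off-centre} if it does not agree almost everywhere with any $B_R$.
\end{mydef}

The ball $B_R$ is stable, meaning that its second variation at fixed mass is non-negative, if and only if $\psi''(R)\ge0$ \citep[Theorem~3.10]{rcbm}. For our density this says that $R\le R_{crit}$, or equivalently $M\le M_{crit}$, where
\[
R_{crit}=(ab)^{1/p},\qquad M_{crit}=\frac{p(d+1)}{p+d}\,\omega_d\,a\,R_{crit}^d .
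\]
By scaling, the problem depends on $M$ and $a$ only through $Ma^{-(p+d)/p}$. We fix $a$ and vary $M$; the condition $M\le M_{crit}$ is the same as $a\ge a_{crit}$.

\begin{mydef}
The \emph{transition mass} $M_*$ is the infimum of the masses of off-centre isoperimetric regions.
\end{mydef}

An unstable ball cannot be isoperimetric, so $M_*\le M_{crit}$.

\begin{theorem}
\label{thm:slide}
Let $1<p\le3$. Every off-centre isoperimetric region $E$ satisfies
\begin{equation}
|E|\ge|B_{R_{crit}}| .
\label{eq:volume}
\end{equation}
The centred ball is the unique isoperimetric region if $M\le M_{crit}$, and is not isoperimetric if $M>M_{crit}$.
\end{theorem}

The second assertion follows from the first. Indeed, eq.~(\ref{eq:volume}) gives
\[
0<\int_{E\triangle B_{R_{crit}}}|r^p-R_{crit}^p|
= M(E)-M_{crit}-\rho(R_{crit})\bigl(|E|-|B_{R_{crit}}|\bigr)\le M(E)-M_{crit}.
\]
This also shows that the bubble slides: as $M$ decreases to $M_{crit}$, all isoperimetric regions converge in measure to $B_{R_{crit}}$.

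\begin{theorem}
\label{thm:jump}
Let $p_d-1$ be the unique positive root of
\[
Q_d(b)=2(d-1)b^3-8d\,b^2+d(d^2-4d-1)\,b-2d(d^2-1).
\]
Then $p_d>3$, and $p_d\to3$ as $d\to\infty$. If $p>p_d$, then $0<M_*<M_{crit}$, and the centred ball is not isoperimetric for any mass close enough to $M_{crit}$. At mass $M_*$, both the centred ball and an off-centre region are isoperimetric.
\end{theorem}

For example, $p_2\approx9.66$ and $p_3\approx7.71$. Together, the two theorems show that stable centred balls are isoperimetric in every dimension if and only if $p\le3$. The last theorem measures how early the jump can be.

\begin{theorem}
\label{thm:limit}
For fixed $d$, we have $M_*/M_{crit}\to1/(d+1)$ as $p\to\infty$.
\end{theorem}

Except in section~\ref{sec:limit}, we scale so that $a=1/b$ and $R_{crit}=1$. Define
\[
g=\frac{\psi'}{r}=\frac{p\,r^{p-2}}{\rho},\qquad
\beta=-\frac{rg'}{g}=2-\frac{p}{1+br^p}.
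\]
The function $\beta$ increases from $2-p$ to $2$, with $\beta(1)=1$. Since $\psi''=g(1-\beta)$, the maximum of $\psi'$ is $\psi'(1)=b$.

\section{Off-centre isoperimetric regions}
\label{sec:shape}

As in \citet{kz}, \citet{chambers} and \citet{boyer}, we symmetrise and study a generating curve.

\subsection{Reduction to a curve}

We use three results of \citet[Theorems~3.3, 5.9 and~6.2]{mp}. For a radial, increasing, unbounded $C^1$ density, isoperimetric regions exist for every mass. They are bounded. Spherical symmetrisation, which replaces each slice $E\cap\partial B_r$ by a cap of the same area about the positive $x_1$-axis, preserves mass and does not increase perimeter. Symmetrisation also preserves $|E|$ and the property of being off-centre, so we may assume that $E$ is symmetrised.

Our density is positive and locally $C^{1,\alpha}$. Hence, outside a singular set of dimension at most $d-8$, the boundary $\partial E$ is $C^2$, and smooth away from the origin (\citealp{morgan}; \citealp[Theorem~2.1]{mp}). By symmetry, any singular point lies on the axis. A tangent cone there is area-minimising and invariant under rotations about the axis, and so is a hyperplane. There are therefore no singular points.

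A dilation by $\mu$ multiplies mass by a factor between $\mu^d$ and $\mu^{p+d}$, and perimeter by a factor between $\mu^m$ and $\mu^{p+m}$. Thus the least perimeter is a continuous, strictly increasing function of the mass. It follows that $E$ contains the region enclosed by each component of $\partial E$, since otherwise filling that region would add mass without adding perimeter.

Consider a component of $\partial E$, generated by a curve $\mathbf{x}=(x,y)$, where $y\ge0$ is the distance from the axis. Let $\nu=(\nu_x,\nu_y)$ be the outward normal, let $\ell$ be arc length in the direction $(\nu_y,-\nu_x)$, and let $\kappa$ be the curvature, positive for a ball. Put
\[
s=r^2,\quad h=\mathbf{x}\cdot\nu,\quad q=x\nu_y-y\nu_x,\quad
k=\frac{\nu_y}{y},\quad \tau=\frac qy,\quad \delta=\kappa-k .
\]
These quantities are continuous up to the axis, where $\delta=0$. They satisfy
\begin{equation}
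\nu=k\mathbf{x}-\tau e_1,\qquad q^2=s-h^2,\qquad kh=1+\tau\nu_x,\qquad \tau^2=1-2kh+k^2s,
\label{eq:algebra}
\end{equation}
and ${\rm d}s/{\rm d}\ell=2q$, ${\rm d}q/{\rm d}\ell=1-\kappa h$. The Euclidean mean curvature is $H=\kappa+(m-1)k$, and the first variation gives
\begin{equation}
H+gh=\delta+mk+gh=\lambda .
\label{eq:cmc}
\end{equation}
The constant $\lambda$ is positive, because dilation increases both mass and perimeter.

Since the slices of $E$ are caps, $q\ge0$. If $q=0$ at a point with $y>0$, then ${\rm d}q/{\rm d}\ell=0$ there, so $\kappa h=kh=1$. The centred sphere through that point then solves eq.~(\ref{eq:cmc}) with the same $\lambda$ and the same initial data, so it is the whole component.

Every other component is therefore generated by an arc with $q>0$ in its interior. We call its ends, which lie on the axis, the \emph{near pole} $s=s_1=r_1^2$ and the \emph{far pole} $s=s_2=r_2^2>s_1$. We use $s$ as parameter and write a dot for ${\rm d}/{\rm d}s$. Differentiating the definitions gives
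\begin{equation}
\dot h=\frac\kappa2,\qquad \frac{\dot y}{y}=\frac{1-kh}{2q^2},\qquad
\dot k=\delta\,\frac{\dot y}{y},\qquad \frac{{\rm d}\tau^2}{{\rm d}s}=-\frac{\delta h}{y^2}.
\label{eq:ode}
\end{equation}
Also $\dot\rho=\rho g/2$ and $\dot g=-g\beta/(2s)$, so the derivative of eq.~(\ref{eq:cmc}) can be written
\begin{equation}
\dot U=\frac12\,\rho g\,y^m\left(k-\frac{\beta h}{s}\right),\qquad\mbox{where}\quad U=-\rho\,y^m\delta .
\label{eq:U}
\end{equation}

\subsection{The generating curve}

\begin{lem}
\label{lem:shape}
The boundary of a symmetrised off-centre isoperimetric region is generated by a single arc, on which $h>0$. Moreover:
\begin{itemize}
\item[(a)] if $p<2$, then $\delta>0$ between the poles;
\item[(b)] if $p=2$, then $\delta=0$ and $k=2h/(s+1)$;
\item[(c)] if $p>2$, then $\delta<0$ between the poles, $k>0$, and at the far pole
\begin{equation}
1\le1+\tau=kr_2\le\beta(r_2)<2 .
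\label{eq:far}
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
It is enough to prove these properties for each component that is not a centred sphere. Every component then encloses the origin, and since $E$ has no holes there is only one.

Set $W=\rho^{-1/m}U$, $\chi=g+m\beta/s$ and
\[
G=\lambda-\chi h=\delta+m\left(k-\frac{\beta h}{s}\right).
\]
In terms of $f=1/g=(s+as^{1-p/2})/p$ we have $\chi=g(1+2m\dot f)$, so that $\dot\chi+\chi\beta/(2s)=2mg\ddot f$. Eqs.~(\ref{eq:ode}) and (\ref{eq:U}) then give
\begin{equation}
\dot W=\frac{g\,\rho^{1-1/m}y^m}{2m}\,G,\qquad
\dot G+\frac{\chi}{2m}\,G=-\frac{m-1}{2m}\,\chi\delta-2m\,gh\,\ddot f .
\label{eq:WG}
\end{equation}
Note that $\ddot f$ has the sign of $p-2$, that $W$ has the sign of $-\delta$ and vanishes at both poles, and that $\chi h=\lambda>0$ at any interior critical point of $W$. If $p\le2$, then $\chi>0$.

(a) At an interior critical point with $W\ge0$, eq.~(\ref{eq:WG}) gives $\ddot W>0$. So $W$ has no non-negative interior maximum, and $\delta>0$. There are then points arbitrarily close to the near pole at which $G<0$, and hence $h>0$. Since
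\[
\frac{\rm d}{{\rm d}s}\bigl(\rho^{1/m}h\bigr)=\rho^{1/m}\,\frac{\lambda+(m-1)\delta}{2m}>0,
\]
we have $h>0$ on $(s_1,s_2]$. If $s_1$ were zero, then $h/s\to k/2$ and $G\to\lambda p/2>0$ at the near pole, a contradiction. So $h(s_1)=r_1>0$ as well.

(b) Suppose that $W$ has a positive maximum. There $G=0$, and by eq.~(\ref{eq:WG}) $G$ remains non-negative for as long as $W>0$. So $W$ cannot return to zero, which is impossible. A negative minimum is excluded in the same way. Thus $W$ and $G$ vanish identically, giving $\delta=0$, $h=\lambda/\chi=\lambda(s+1)/(2d)$ and $k=\beta h/s=2h/(s+1)$.

(c) At the far pole $h=r_2$. Let $s_0\ge s_1$ be the least number such that $h>0$ on $(s_0,s_2]$. We first show that $W(s_0)\ge0$.

If not, then $s_0>s_1$, $h(s_0)=0$, and the function $j=\lambda-mk=\delta+gh$ is positive at $s_0$. Wherever $j\ge0$ and $h\le0$ we have $\delta\ge0$ and
\[
2m\dot h=\lambda-gh+(m-1)\delta>0 .
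\]
So, moving backwards from $s_0$, $h$ becomes negative and keeps decreasing while $j>0$. Suppose that $j$ first reaches zero at an interior point. There $k=\lambda/m>0$, $\delta=-gh>0$ and $\dot y>0$, so $\dot j=-m\delta\dot y/y<0$. This contradicts $j>0$ for slightly larger $s$. We therefore arrive at the near pole with $j\ge0$ and $h<0$. But there $j=gh<0$, again a contradiction.

At a critical point of $W$ in $(s_0,s_2)$ we have $\chi>0$, and if also $W\le0$ then $\ddot W<0$. So $W$ has no non-positive minimum in this interval, and $\delta<0$ throughout it. As $W$ returns to zero at $s_2$, we get $G(s_2)\le0$, that is, $kr_2\le\beta(r_2)$. At the far pole ${\rm d}q/{\rm d}\ell\le0$, so $kr_2\ge1$, and $\tau=kr_2-1$ by eq.~(\ref{eq:algebra}). This proves eq.~(\ref{eq:far}).

Finally, $\tau$ increases on $[s_0,s_2]$, so $\tau<1$ and $2kh=1-\tau^2+k^2s>0$ on this closed interval. Hence $h(s_0)>0$, $s_0=s_1$ and $k>0$.
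\end{proof}

Suppose that $k>0$ along the arc. At each point there is a \emph{tangent ball} with radius $1/k$ and centre $te_1$, where $t=\tau/k$. Its profile is the canonical circle of \citet{chambers}. For any constant $t_0$,
\[
\frac{{\rm d}t}{{\rm d}\ell}=-\frac{\delta}{k^2y},\qquad
\frac{\rm d}{{\rm d}\ell}\,|\mathbf{x}-t_0e_1|^2=2ky\,(t-t_0).
\]
So the distance from the centre of a tangent ball is least at the point of tangency if $\delta<0$, and greatest there if $\delta>0$. Consequently \emph{$E$ contains all its tangent balls when $p>2$, and is contained in all of them when $p<2$ and $k>0$.}

\section{Bubbles that slide}
\label{sec:slide}

To prove Theorem~\ref{thm:slide}, we must show that the region of Lemma~\ref{lem:shape} has $|E|\ge\omega_d$.

\subsection{The case $p=2$}

Here $k$ and $\tau$ are constant, so $E$ is a ball with radius $R=1/k$ and centre $te_1$. By eq.~(\ref{eq:algebra}) and Lemma~\ref{lem:shape}(b),
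\[
R^2-t^2=2h/k-s=1 .
\]
Hence $R>1$. In unscaled variables $R^2=t^2+a$, the relation predicted by \citet{gc}.

\subsection{The case $1<p<2$}

The aim is to show that $H\le m$ on enough of the boundary. Note that $0<gh\le\psi'\le b<1\le m$.

If $\lambda\le m$, then $H\le m$ everywhere, and a classical argument applies. The Gauss map takes the points where $\partial E$ touches the boundary of its convex hull onto the unit sphere, with Jacobian at most $(H/m)^m\le1$. So the unweighted area $A$ of $\partial E$ is at least $d\omega_d$. Minkowski's formula gives $mA=\int Hh\le m\int h=md\,|E|$, as required.

Now let $\lambda>m$, so that $k>0$ at both poles. At the near pole ${\rm d}q/{\rm d}\ell\ge0$, so $\tau=1-kr_1<1$. Since $\tau$ decreases, eq.~(\ref{eq:algebra}) shows that $k>0$ everywhere, and so $\kappa>0$. The arc therefore has a single highest point, at height $Y$. This divides it into a left branch, containing the near pole, and a right branch. We use subscripts $L$ and $R$ for values on the two branches at the same height, a comparison borrowed from \citet{chambers}. On each branch
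\begin{equation}
y\,\frac{{\rm d}k}{{\rm d}y}=\delta>0,\qquad \frac{\rm d}{{\rm d}y}\,(y^mk)=y^{m-1}H .
\label{eq:height}
\end{equation}
In particular, the minimum $k_0$ of $k$ is attained at a pole, and so
\begin{equation}
\lambda\le mk_0+b .
\label{eq:lambda}
\end{equation}

\begin{lem}
\label{lem:height}
If $H_R\ge H_L$ at some height $y\in(0,Y)$, then $H\le m$ on the arc from the left point at that height to the far pole.
\end{lem}

\begin{proof}
Write $k$, $\tau$ and $q$ for the values at the left point. We claim that
\begin{equation}
(1-\tau^2)^b\ge k^p .
\label{eq:claim}
\end{equation}
Suppose not. The tangent circle at the left point has two points at height $y$, at distances $r_-=r_L$ and $r_+>r_-$ from the origin. With $\xi=\tau|\nu_x|\in(0,\tau]$, they satisfy
\[
k^2r_\pm^2=S_\pm:=1+\tau^2\pm2\xi,\qquad k\sqrt{r_\pm^2-q^2}=1\pm\xi .
\]
Let $\Gamma(r)=g(r)\sqrt{r^2-q^2}$ and $\gamma=(1-b)/2\in(0,\frac12)$. Since $1/g(r_\pm)$ is a fixed multiple of $bk^{-p}S_\pm+S_\pm^\gamma$, the inequality $\Gamma(r_+)>\Gamma(r_-)$ is equivalent to
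\begin{equation}
(1+\xi)S_-^\gamma-(1-\xi)S_+^\gamma>2b\,\xi\,k^{-p}(1-\tau^2).
\label{eq:circle}
\end{equation}
For fixed $\xi$ the left side increases with $\tau$. It is therefore at least its value at $\tau=\xi$, which is
\[
(1-\xi^2)^{1-b}\bigl[(1+\xi)^b-(1-\xi)^b\bigr]\ge2b\,\xi\,(1-\tau^2)^{1-b},
\]
by convexity of $x^{b-1}$. As eq.~(\ref{eq:claim}) is assumed to fail, eq.~(\ref{eq:circle}) holds.

Now $r\Gamma'/\Gamma=r^2/(r^2-q^2)-\beta$ is decreasing, so $\Gamma>\Gamma(r_-)$ on all of $(r_-,r_+]$. This interval contains $r_R$, because $E$ lies in the tangent ball. Also $q_R=\tau_Ry\le q$. Hence
\[
(gh)_R\ge\Gamma(r_R)>\Gamma(r_-)=(gh)_L .
\]
By eq.~(\ref{eq:cmc}) this contradicts $H_R\ge H_L$, and eq.~(\ref{eq:claim}) is proved.

It follows that $k_0\le k<1$. Put $\theta=1-(1-k_0)/b$, so that $\theta\le k_0$. At the left point, Bernoulli's inequality gives
\[
2h-ks=\frac{1-\tau^2}{k}\ge k^{1/b}\ge\theta .
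\]
Since $2\dot h=\kappa\ge k_0$, we have $2h\ge\theta+k_0s\ge\theta(1+s)$ from that point onwards. The function $f=1/g$ is concave in $s$, and comparison with its tangent at $s=1$ gives $g\ge2b/(1+s)$. Therefore $gh\ge b\theta$, and by eq.~(\ref{eq:lambda})
\[
H=\lambda-gh\le mk_0+1-k_0\le m . \qedhere
\]
\end{proof}

If $k_R\ge k_L$ at a height $y\in(0,Y]$, then eq.~(\ref{eq:height}) shows that $H_R\ge H_L$ at some lower height. By the lemma, $H_L\le m$ at height $y$, and $H\le m$ on the whole right branch. This applies in particular at $y=Y$, where $k_R=k_L$. So $\tilde k=\min(k_L,k_R)$ satisfies
\[
\frac{\rm d}{{\rm d}y}\,(y^m\tilde k)\le m\,y^{m-1}\quad\mbox{almost everywhere},
\]
and integration gives $\tilde k\le1$. The Lipschitz function $\sigma=y\tilde k$ increases from $0$ to $1$, and the last display reads $\sigma'+(m-1)\tilde k\le m$. The arithmetic--geometric mean inequality gives $\sigma'\tilde k^{m-1}\le1$, and hence $\sigma^m\sigma'\le y^m$.

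On either branch $|{\rm d}x/{\rm d}y|=\phi(yk)$, where $\phi(\sigma)=\sigma/\sqrt{1-\sigma^2}$ is increasing. Therefore
\[
|E|=\omega_m\int_0^Yy^m\bigl[\phi(yk_L)+\phi(yk_R)\bigr]\,{\rm d}y
\ge2\omega_m\int_0^1\sigma^m\phi(\sigma)\,{\rm d}\sigma=\omega_d .
\]

\subsection{The case $2<p\le3$}

We show that $k<1$ at some point. Then $E$ contains a tangent ball of radius greater than one, which is more than we need.

Let $\beta_3$ be the function $\beta$ for $p=3$. We have
\[
\beta_3=2-\frac3D,\qquad r-\beta_3=\frac{(1-r)\,C}{D},
\]
where $D=1+2r^3$ and $C=1+2r+2r^2-2r^3$. The polynomial $C$ has one positive root, which lies between $1$ and $7/4$.

\begin{lem}
\label{lem:ineq}
Let $2<p\le3$. Suppose that $k\ge1$, $0<h\le r$, $C(r)\ge0$ and $\tau^2=1-2kh+k^2r^2\le9/16$. Put
\[
n=kr-\frac{\beta_3h}{r},\qquad F=1+\frac23\log\frac D3+\frac43\,\tau^2 .
\]
Then $F>0$, and
\begin{equation}
r^{p-2}\left(k-\frac{\beta h}{r^2}\right)\ge(p-2)\,n,\qquad\quad Fn\ge1-kh .
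\label{eq:ineq}
\end{equation}
\end{lem}

These inequalities are elementary and do not involve the dimension. They are proved in appendix~\ref{sec:app}.

Suppose that $k\ge1$ along the whole arc. For $r\ge1$,
\begin{equation}
\frac1{2-\beta}=1+b\,\frac{r^p-1}{p}\le1+b\,\frac{r^3-1}{3}\le\frac D3,
\label{eq:betacomp}
\end{equation}
so $\beta\le\beta_3$ there. Eq.~(\ref{eq:far}) gives $r_2\ge1$, and then $r_2\le1+\tau(s_2)\le\beta_3(r_2)$. Hence $C\ge0$ on $[0,r_2]$, $r_2<7/4$ and $\tau\le\tau(s_2)<3/4$. So Lemma~\ref{lem:ineq} applies at every point of the arc.

Consider
\[
\mathcal{L}=c_0FU-y^mq^2,\qquad c_0=\frac{m+2}{p(p-2)},
\]
which vanishes at both poles. From eq.~(\ref{eq:ode}),
\[
\frac{\rm d}{{\rm d}s}\,(y^mq^2)=\frac{m+2}{2}\,y^m(1-kh)+\frac{Uh}{\rho}.
\]
Since $\rho g=pr^{p-2}$, eq.~(\ref{eq:U}) and the first inequality of the lemma give
\begin{equation}
\dot{\mathcal{L}}\ge\frac{m+2}{2}\,y^m\,(Fn-1+kh)+U\left(c_0\dot F-\frac h\rho\right).
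\label{eq:L}
\end{equation}
The first term is non-negative by the second inequality of the lemma. In the second term $U>0$, and $\dot F>2r/D$ because $\tau$ is strictly increasing. Also $c_0\ge1/(b-1)$ and $h/\rho\le br/(1+br^p)$. So the second term is positive provided that
\[
2(1+br^p)\ge b(b-1)(1+2r^3).
\]
This holds because $b(b-1)\le2$ and, for $r\le{\rm e}$,
\begin{equation}
r^{p-3}\ge{\rm e}^{p-3}\ge p-2 .
\label{eq:power}
\end{equation}
Thus $\mathcal{L}$ is strictly increasing between the poles, a contradiction. This completes the proof of Theorem~\ref{thm:slide}. \qed

\section{Bubbles that jump}

Let $K_c$ be the ball whose diameter is the segment from the origin to $ce_1$. If $p>2$, eq.~(\ref{eq:far}) shows that the tangent ball at the far pole has radius greater than $r_2/2$. So every symmetrised off-centre isoperimetric region satisfies
\begin{equation}
K_{r_2}\subset E\subset B_{r_2},\qquad r_2\ge R_{crit}.
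\label{eq:reach}
\end{equation}
Such a region always reaches the critical radius, whatever its mass.

\subsection{The case $p>p_d$}

We first check the assertions about $Q_d$. For $d=2$ it is $2(b^3-8b^2-5b-6)$, which has one positive root by Descartes' rule. For $d\ge3$ the arithmetic--geometric mean inequality gives
\[
\frac{\rm d}{{\rm d}b}\,\frac{Q_d}{b}=4(d-1)b+\frac{2d(d^2-1)}{b^2}-8d\ge6(d-1)\bigl(d(d+1)\bigr)^{1/3}-8d>0,
\]
so again there is exactly one. Since $Q_d(2)=-8(d^2+2d+2)<0$, we have $p_d>3$. Since $Q_d(b)/d^3\to b-2$, we have $p_d\to3$.

\begin{lem}
\label{lem:quartic}
There are smooth perturbations $E_\varepsilon$ of $B_1$, all of mass $M_{crit}$, with
\[
\frac{P(E_\varepsilon)}{P(B_1)}=1-\frac{b\,Q_d(b)}{8d^2(d+1)(d+2)}\,\varepsilon^4+O(\varepsilon^5).
\]
\end{lem}

The perturbation is a translation to first order, with a change of shape at second order.

\begin{proof}
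Use the radial coordinate $v=\int_1^rI\,{\rm d}r$, where $I=\rho\,r^m/\rho(1)$, and write $\langle\cdot\rangle$ for the average over the unit sphere. If $u$ is a small function on the sphere with $\langle u\rangle=0$, then the graph $v=u$ encloses mass exactly $M_{crit}$. With $J=1/(Ir^2)$, its perimeter divided by $P(B_1)$ is
\[
\left\langle\sqrt{I^2+|\nabla u|^2/r^2}\right\rangle
=\left\langle I(u)+\tfrac12J(u)|\nabla u|^2-\tfrac18|\nabla u|^4\right\rangle+O(\|u\|_{C^1}^5).
\]
From $\psi''=b\psi'/r-\psi'^2$, the first four derivatives of $\psi$ at $r=1$ are $b$, $0$, $-b^2$ and $b^3+2b^2$. Let $\Lambda=m+b$, and let subscripts count derivatives with respect to $v$ at $v=0$. Using ${\rm d}I/{\rm d}v=\psi'+m/r$ and ${\rm d}r/{\rm d}v=1/I$, we find
\begin{align*}
I_1&=\Lambda,\qquad I_2=-m,\qquad I_3=m(\Lambda+2)-b^2,\\
I_4&=b^3+2b^2-6m-m^2-3\Lambda(2m-b^2)-2m\Lambda^2,\\
J_1&=-(\Lambda+2),\qquad J_2=m+2+2(\Lambda+1)(\Lambda+2).
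\end{align*}
Take $u=\varepsilon z+\eta\,\varepsilon^2\Phi$, where $z=x_1$ and $\Phi=z^2-1/d$. On the sphere,
\[
|\nabla z|^2=1-z^2,\quad \langle z^2\rangle=\frac1d,\quad \langle z^4\rangle=\frac{3}{d(d+2)},\quad
\langle\Phi^2\rangle=\frac{\langle|\nabla\Phi|^2\rangle}{2d}=\frac{2m}{d^2(d+2)} .
\]
The terms of order $\varepsilon^2$ cancel, and those of order $\varepsilon^3$ are odd in $z$. The coefficient of $\varepsilon^4$ is
\[
\frac{\langle\Phi^2\rangle}{2}\bigl[(d+1)\eta^2-A_1\eta\bigr]+\frac{A_2}{8d(d+2)},
\]
where
\begin{align*}
A_1&=-I_3-(2d-1)J_1=b^2+db+d(d+1),\\
A_2&=I_4+2mJ_2-m(m+2)=4b^3+(3d-1)b^2+2m(b+d)(b+d+1).
\end{align*}
Choose $\eta=A_1/(2d+2)$. The result follows from the identity
\[
d(d+1)A_2-2mA_1^2=-b\,Q_d(b). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
If $p>p_d$, then $Q_d(b)>0$, so $B_1$ is not isoperimetric. The least perimeter is continuous in the mass, so neither are the centred balls of nearby mass. Hence $M_*<M_{crit}$. By eq.~(\ref{eq:reach}), $M_*\ge M(K_1)>0$.

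Centred balls are isoperimetric below $M_*$, and by continuity also at $M_*$. Take symmetrised off-centre isoperimetric regions whose masses tend to $M_*$. By eq.~(\ref{eq:reach}) they are uniformly bounded, and they all contain $K_1$. A subsequence converges in measure, and by lower semicontinuity of perimeter the limit is isoperimetric with mass $M_*$. It contains $K_1$, whereas the centred ball of mass $M_*$ has radius less than one. So the limit is off-centre.
\end{proof}

\subsection{The limit $p\to\infty$}
\label{sec:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We now scale so that $a=1$, and write $\omega=\omega_d$. Then $R_{crit}>1$ and $M_{crit}\to(d+1)\omega$, so we must show that $M_*\to\omega$. Constants may depend on $d$ and on the number $\eta$ below, but not on $p$.

Let $M_p$ and $P_p$ denote mass and perimeter for the density $r^p$. The divergence theorem, applied to $r^p\mathbf{x}$, gives
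\begin{equation}
P_p(A)\ge\frac{p+d}{c}\,M_p(A)\quad\mbox{for }A\subset B_c,
\label{eq:div}
\end{equation}
with equality for $A=B_c$. In polar coordinates $\partial K_c$ is $r=c\cos\vartheta$, and integration gives
\begin{equation}
M_p(K_c)=\mu_p\,c^{p+d},\qquad P_p(K_c)=\left(1+\frac{m}{p+m}\right)\frac{p+d}{c}\,M_p(K_c),
\label{eq:K}
\end{equation}
where
\[
\mu_p=\frac1{p+d}\int_{\partial B_1}(x_1)_+^{p+d}\sim(2\pi)^{m/2}\,p^{-(d+1)/2}.
\]

{\bf Lower bound:} Fix $\eta\in(0,1)$. Suppose that $p$ is large and that $E$ is a symmetrised off-centre isoperimetric region of mass $M\le(1-\eta)\omega$. Eqs.~(\ref{eq:reach}) and (\ref{eq:K}) give $r_2\le2$, $M_p(E)\ge\mu_p$ and $|E|\ge2^{-d}\omega$. Apply the Euclidean isoperimetric inequality with $|E|=M-M_p(E)$, together with eq.~(\ref{eq:div}):
\[
P(E)\ge d\,\omega^{1/d}M^{m/d}-2mM_p(E)+\frac p2M_p(E)\ge d\,\omega^{1/d}M^{m/d}+\mu_p .
\]
The centred ball of mass $M$ has perimeter at most $d\,\omega^{1/d}M^{m/d}+d\,\omega(1-\eta)^{p/d}$, which is smaller for large $p$. This contradiction shows that $\liminf M_*\ge\omega$.

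{\bf Upper bound:} Fix $\eta>0$. The centred ball $B_R$ of mass $\omega+\eta$ satisfies
\[
M_p(B_R)=\frac{d\,\omega R^{p+d}}{p+d}=\eta-\omega(R^d-1).
\]
Hence $p\log R=\log p+O(1)$, and by the equality case of eq.~(\ref{eq:div}),
\[
P(B_R)=p\eta-(\eta+d\omega)\log p+O(1).
\]
Inflating this ball to mass $\omega+2\eta$ therefore increases its perimeter by
\begin{equation}
\eta\,(p-\log p)+O(1).
\label{eq:inflate}
\end{equation}

Instead, put the extra mass on one side. Take $B_R\cup K_c$, with $c$ chosen so that $M(K_c\setminus B_R)=\eta$. Then $c>1$ and $M_p(K_c)\le2\eta$, so $c\to1$ and $|K_c\setminus B_R|\to0$. Thus $M_p(K_c)\ge\eta/2$ for large $p$, and eq.~(\ref{eq:K}) gives $p\log c=\frac{d+1}{2}\log p+O(1)$. By eqs.~(\ref{eq:div}) and (\ref{eq:K}), the increase in perimeter is at most
\[
P(K_c)-P(K_c\cap B_R)\le\frac{p+d}{c}\,M_p(K_c\setminus B_R)+O(1)
\le\eta\left(p-\frac{d+1}{2}\log p\right)+O(1).
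\]
Since $d\ge2$, this is less than (\ref{eq:inflate}) for large $p$. Hence $\limsup M_*\le\omega+2\eta$ for every $\eta>0$.
\end{proof}

\section{Conclusions}

The way in which a bubble leaves the centre of a space with density $r^p+a$ depends on the exponent. For $1<p\le3$ the centred ball remains isoperimetric until it loses stability, and the bubble then moves off centre continuously. For $p>p_d$ the ball is overtaken while it is still strictly stable, although the density is log-convex on a neighbourhood of it. So the log-convex density theorem cannot in general be localised to the ball, even within this simple family. For large $p$ a stable ball can be beaten by collecting part of its mass into a blister on one side.

The bound $p\le3$ is optimal among bounds independent of the dimension. In a fixed dimension, however, we have not settled the range $3<p\le p_d$. For $p<p_d$ the fourth-order term in Lemma~\ref{lem:quartic} favours the centred ball, which suggests that the bubble still slides, but this does not exclude a distant competitor.

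\appendix
\section{Two elementary inequalities: proof of Lemma~\ref{lem:ineq}}
\label{sec:app}

Since $D\ge1$, we have $F\ge1-\frac23\log3>\frac14$.

\subsection{The first inequality}

The difference between the two sides is linear in $k$ and $h$, and the coefficient of $k$ is non-negative by eq.~(\ref{eq:power}). This settles $h=0$, and leaves only $k=1$, $h=r$. With $\epsilon=3-p=2-b\in[0,1)$, we must show that
\begin{equation}
r^{-\epsilon}(r-\beta)\ge(b-1)(r-\beta_3).
\label{eq:A1}
\end{equation}

{\bf The range $r\ge1$:} Let $\hat D=3+b(r^3-1)$. By eq.~(\ref{eq:betacomp}), and since $3-C=2(r-1)^2(r+1)\ge0$,
\[
\beta-r\le2-r-\frac3{\hat D}=\frac{r-1}{\hat D}\left[(b-1)C-\frac\epsilon2(3-C)\right]\le\frac{(b-1)(r-1)\,C}{\hat D}.
\]
As $C\ge0$, it remains to show that $r^\epsilon\hat D\ge D$. The logarithm of the left side is concave in $\epsilon$. There is equality at $\epsilon=0$, and at $\epsilon=1$ the difference is $(r-1)^3(r+1)\ge0$.

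{\bf The range $r\le1$:} Let $v=1-r$. The left side of eq.~(\ref{eq:A1}) equals $(b-1)N_b/D_b$, where $D_b=r^\epsilon+br^3$ and
\[
N_b=1-r^b(1-v^2)+\frac{rv^2}{b-1}+r(1-v^2)\,\frac{1-r^{b-1}}{b-1}.
\]
We need $N_b/D_b\ge N_2/D_2$, where $N_2=vC$ and $D_2=D$. Convexity of $r^x$ as a function of $x$ gives
\[
r^b\le r^2+\epsilon rv,\qquad 1-r^{b-1}\ge(b-1)v,\qquad r^\epsilon\le1-\epsilon v .
\]
Using also $1/(b-1)\ge1+\epsilon$ and $v+r^3\ge r^2$, we obtain
\[
N_b\ge N_2-\epsilon r^2v,\qquad D_b\le D-\epsilon r^2 .
\]
Finally $C-D=2rv(1+2r)\ge0$, so $v\le N_2/D$. Therefore $N_b\ge N_2(1-\epsilon r^2/D)\ge N_2D_b/D$.

\subsection{The second inequality}

{\bf Reduction to $k=1$:} Fix $\varrho=kr$ and $X=kh$, and hence $\tau$, and let $r$ vary in $(0,\varrho]$. As functions of $w=1/D$,
\[
F=\mbox{constant}-\frac23\log w,\qquad n=\frac{3Xw-(1-\tau^2)}{\varrho}.
\]
Their product is concave in $w$, since $\tau<1$. So it is enough to check the limit $r=0$ and the value $r=\varrho$.

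From $\tau^2=(1-X)^2+\varrho^2-X^2$ we get $|1-X|\le\tau$, and so $X\ge\frac14$. At $r=0$ we then have
\[
n=\varrho+X/\varrho\ge2\sqrt X\ge1,\qquad F\ge\tfrac14+\tfrac43\tau^2\ge\tau\ge1-X,
\]
as required. The remaining value $r=\varrho$ corresponds to $k=1$.

{\bf Removing the logarithm:} Let $k=1$, $u=r-1$ and $z=r-h\ge0$. Then $\tau^2=u^2+2z$, so $|u|\le\frac34$. We have $n=r(1-h+\alpha h)$, where
\[
\alpha=1-\frac{\beta_3}{r^2}=\frac{u^2(2r^3+4r^2+2r+1)}{r^2D}\ge0 .
\]
Put
\[
F_*=1+\tfrac43u+\tfrac43\tau^2=1+\tfrac43ru+\tfrac83z .
\]
The derivative of $\frac23\log D$ is $4r^2/D\le\frac43$. So $F\ge F_*$ for $r\le1$, and $1\le F\le F_*$ for $r\ge1$.

If $r\ge1$ and $n\ge0$, then $Fn\ge\max\{0,r(1-h)\}\ge1-h$. In all other cases $Fn\ge F_*n$, because $n\ge0$ when $r\le1$. It is therefore enough to show that
\[
\mathcal{E}(z)=F_*n-1+h=r\alpha F_*h-(rF_*-1)(h-1)
\]
is non-negative. Direct calculation gives
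\[
\mathcal{E}(0)=\frac{2ru^2}{3}\left(1+\frac{2ru^2}{D}\right).
\]

{\bf The range $r\ge\frac12$:} Here $F_*\le(16r+5)/12\le\frac83r$, so
\[
F_*h=r\left(1+\tfrac43ru\right)+z\left(\tfrac83r-F_*\right)
\]
is at least its value at $z=0$. Moreover,
\[
(rF_*-1)(h-1)=u^2\left(1+\tfrac43r^2\right)+\tfrac13(1-4u^2)\,uz-\tfrac83rz^2 .
\]
The sum of the last two terms is at most $\frac5{12}|u|z-\frac43z^2\le u^2/30$. Hence
\[
\mathcal{E}(z)\ge\mathcal{E}(0)-\frac{u^2}{30}\ge\frac{u^2}{3}-\frac{u^2}{30}\ge0 .
\]

{\bf The range $\frac14\le r\le\frac12$:} Here $\beta_3<0$, so $n$ decreases with $z$ and $\mathcal{E}$ is concave in $z$. Since $\mathcal{E}(0)\ge0$, only the other endpoint, $\tau=\frac34$, remains. There $F_*=(16r+5)/12$ and $h=(16r^2+7)/32$, and
\begin{align*}
384\,rD\,\mathcal{E}&=35-188r+240r^2+820r^3-1048r^4+384r^6\\
&\ge35-188r+314r^2,
\end{align*}
because $820r^3-1048r^4\ge296r^3\ge74r^2$. The last quadratic has negative discriminant, so it is positive. \qed

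\end{document}
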